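\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\vv}{\bs{v}}
\newcommand{\e}{\bs{e}}
\newcommand{\M}{\bs{M}}
\newcommand{\N}{\bs{N}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\textbf{A Converse to the Two-orbit Theorem for Locally $D$-optimal Designs on Ellipsoids}}\\[1ex]
{\large\textbf{with applications to logit and probit models}}
\end{center}
\begin{center}
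Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
For a class of unimodal intensity functions containing those of the logit and probit models, Radloff and Schwabe (2018b) showed that a locally $D$-optimal design on an ellipsoid needs only two values of the linear predictor. We prove that, in every dimension $k\ge2$, no other convex body has this property for the whole class and all parameter values. One fixed binary response model of the class, arbitrarily close to the logit or probit model, excludes all other bodies. For the logit and probit models themselves we obtain the same characterization for $k=2$ and $k=3$. For $k\ge4$ we obtain it among subsets of the ball which contain more than the fraction $k/(k+1)$ of its surface. Finally, for these two models, $k\ge3$ and any given parameter with non-zero slope, we construct arbitrarily small smooth deformations of the ball on which $(k+1)(k+2)/2$ values of the linear predictor are needed. This is the largest possible number.
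\end{quotation}

\section{Introduction}

Radloff and Schwabe (2018a,b) determined locally $D$-optimal designs on the $k$-dimensional unit ball $\mathbb{B}_k$ for models with linear predictor and elemental information matrix
\[
\bs f(\x)^\top\bs\beta=\beta_0+\bs b^\top\x,\qquad
\M(\x,\bs\beta)=\lambda\bigl(\bs f(\x)^\top\bs\beta\bigr)\,\bs f(\x)\bs f(\x)^\top .
\]
In the second paper the intensity function $\lambda$ and its reciprocal $u=1/\lambda$ are subject to the following conditions, for some $c_\lambda\in\R$.
\begin{itemize}
\item[(A1)] $\lambda>0$ and $\lambda\in C^2(\R)$.
\item[(A2$'$)] $\lambda'>0$ to the left of $c_\lambda$, and $\lambda'<0$ to the right of it.
\item[(A3$'$)] $u''$ is one-to-one on each of $(-\infty,c_\lambda]$ and $[c_\lambda,\infty)$.
\item[(A5)] $u(z)/z^2\to\infty$ as $z\to\infty$.
\end{itemize}
Their condition (A4), concavity of $\log\lambda$, serves only for uniqueness. The logit and probit intensities belong to this class. We call a level set of the linear predictor a \emph{contour}, and restate the part of their result that concerns us.

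\begin{theorem}[Radloff and Schwabe, 2018b]\label{T:RS}
Assume (A1), (A2\,$'$), (A3\,$'$), (A5) and $\bs b\ne\bs 0$. Then there is a locally $D$-optimal design on $\mathbb B_k$ which is concentrated on the intersections of the boundary with two contours (two orbits). By equivariance the same holds on every ellipsoid.
\end{theorem}

This structure reduces the design problem to three unknowns in any dimension. It also underlies the exact designs of Radloff and Schwabe (2023). In one dimension it goes back to Ford et al.\ (1992) and Biedermann et al.\ (2006).

Optimal designs on two contours are known for other regions too. See Sitter and Torsney (1995) and Yang et al.\ (2011) for binary response, and Russell et al.\ (2009) and Schmidt and Schwabe (2017) for monotone intensities. There, however, the region is unbounded or the parameter is restricted. So one may ask to which compact regions Theorem~\ref{T:RS} extends. We know of no earlier converse.

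We show that for $k\ge2$ it extends only to the sets lying between an ellipsoid and its boundary (Theorem~\ref{T:all}). The proof lets the slope tend to zero. The limiting designs solve a linear problem on the points where the region touches its minimal enclosing ellipsoid. The two-contour structure forces the value of this problem to be the same in all directions. For the logit and probit models alone less information survives in the limit. It still suffices for $k\le3$, where the case $k=3$ needs a topological argument (Theorem~\ref{T:logit}). Theorem~\ref{T:many} shows how badly the structure can fail next to the ball.

\section{General Model Description, Design, and Standardization}

Throughout, $k\ge2$, $p=k+1$, and the design region $\X\subset\R^k$ is compact and not contained in a hyperplane. A design $\xi$ is a probability measure on $\X$. It is locally $D$-optimal at $\bs\beta\in\R^p$ if it maximizes the determinant of $\M(\xi,\bs\beta)=\int\M(\x,\bs\beta)\,\xi(\mathrm d\x)$. Convergence of designs means weak convergence.

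\begin{definition}
The pair $(\X,\lambda)$ has the \emph{two-contour property} if, for every $\bs\beta$ with $\bs b\ne\bs0$, at least one locally $D$-optimal design is concentrated on two contours. The region $\X$ is \emph{ellipsoidal} if $\partial E\subseteq\X\subseteq E$ for a solid ellipsoid $E$.
\end{definition}

A convex ellipsoidal region is an ellipsoid. Both notions are invariant under regular affine maps. We may therefore assume that a $D$-optimal design for constant intensity is \emph{isotropic}, that is,
\[
\int\x\D\xi=\bs0,\qquad\int\x\x^\top\D\xi=\tfrac1k\,\I_k .
\]
The equivalence theorem of Kiefer and Wolfowitz (1960) then gives $1+k\|\x\|^2\le p$ on $\X$, so that $\X\subseteq\mathbb B_k$. We call such a region \emph{standardized}. Its $D$-optimal designs for constant intensity are exactly its isotropic designs, and these lie on the unit sphere $\Sp_{k-1}$. This is the classical description of the minimal enclosing ellipsoid (John, 1948; Titterington, 1975). In all lemmas $\X$ is standardized.

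\begin{notation}
We write $C=\X\cap\Sp_{k-1}$ for the contact set and $\J$ for the compact set of isotropic designs on $C$. For a direction $\vv\in\Sp_{k-1}$ we put $t=\vv^\top\x$ and $\y=\x-t\vv$. The hyperplanes $t=\text{const}$ are the contours of $\vv$. For a unit vector $\e\perp\vv$ let $\vv_\theta=\vv\cos\theta+\e\sin\theta$. A \emph{quadratic} is a polynomial in $\x$ of degree at most two, and $\|P\|$ is the Euclidean norm of its coefficients.
\end{notation}

To prove that $\X$ is ellipsoidal we will show $C=\Sp_{k-1}$.

\begin{lemma}\label{L:two}
Let $\xi\in\J$ be concentrated on two contours $t=t_1$ and $t=t_2$ of $\vv$, with $t_1>t_2$. Then
\[
t_1t_2=-\frac1k,\qquad \int t^3\D\xi=\frac{t_1+t_2}{k},\qquad\int_{t=t_j}\y\D\xi=\bs0\quad(j=1,2).
\]
\end{lemma}

\begin{proof}
On the support, $t^2=(t_1+t_2)t-t_1t_2$. Integrating this identity and its product with $t$ gives the first two claims. The indicator of either contour agrees on the support with an affine function of $t$, and $\int\y\D\xi=\int t\y\D\xi=\bs0$.
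\end{proof}

\begin{lemma}\label{L:const}
Let $\varphi\in C^2[-1,1]$ and $h(\vv)=\max_{\xi\in\J}\int\varphi(\vv^\top\x)\D\xi$. If for every $\vv$ the maximum is attained by a design on two contours of $\vv$, then $h$ is constant.
\end{lemma}

\begin{proof}
We have $\varphi(\vv_\theta^\top\x)=\varphi(t)+\theta\varphi'(t)\,\e^\top\y+O(\theta^2)$. For $\xi\in\J$ on two contours of $\vv$ the middle term integrates to zero by Lemma~\ref{L:two}. Hence
\begin{equation}\label{E:flat}
\Bigl|\int\varphi(\vv_\theta^\top\x)\D\xi-\int\varphi(\vv^\top\x)\D\xi\Bigr|\le L\theta^2 ,
\end{equation}
where $L$ depends only on $\varphi$. So $h(\vv_\theta)\ge h(\vv)-L\theta^2$, and the same holds with the two directions interchanged. Dividing an arc of length $\theta$ into $n$ equal parts yields $|h(\vv_\theta)-h(\vv)|\le L\theta^2/n$ for all $n$.
\end{proof}

We now connect this linear problem with $D$-optimality. Let $\bs g(\x)=(1,\sqrt k\,\x^\top)^\top$ and $\N(\nu)=\int\bs g\bs g^\top\D\nu$ for finite measures $\nu$ on $\X$. Isotropy means $\N(\xi)=\I_p$. The matrix $\bs J=\operatorname{diag}(1,-\frac1k,\ldots,-\frac1k)$ satisfies $\tr\bs J=0$ and $\bs g^\top\bs J\bs g=1-\|\x\|^2$.

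We call $C$ \emph{rich} if every quadratic which vanishes on the supports of all designs in $\J$ vanishes on $\Sp_{k-1}$.

\begin{lemma}\label{L:cone}
If $C$ is rich, then $\I_p$ is an interior point of the cone $\mathscr K=\{\N(\nu):\nu\text{ on }C\}$ within the space $\mathscr V$ of symmetric matrices $\N$ with $\tr(\bs J\N)=0$.
\end{lemma}

\begin{proof}
Otherwise some non-zero functional $\N\mapsto\tr(\bs A\N)$ on $\mathscr V$, with symmetric $\bs A$, is non-negative on $\mathscr K$ and zero at $\I_p$. The quadratic $\bs g^\top\bs A\bs g$ is non-negative on $C$ and has integral zero for every $\xi\in\J$. So it vanishes on all their supports, and hence on the sphere. Then $\bs A$ is a multiple of $\bs J$ and the functional is zero, a contradiction.
\end{proof}

Part a) of the next lemma is a version of the usual first-order perturbation principle (Danskin, 1967). In part b) the quadratic perturbation may tend to zero arbitrarily slowly.

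\begin{lemma}\label{L:limit}
Let $\xi_n$ be $D$-optimal on $\X$ for the intensity $1/U_n(\x)$, where
\[
U_n=1+P_n-\eta_n\varphi_n .
\]
Here $P_n$ are quadratics with $\|P_n\|\to0$, $0<\eta_n\to0$, and the continuous functions $\varphi_n$ converge uniformly to $\varphi$. If $\xi_n\to\xi$, then $\xi\in\J$. Moreover, $\xi$ maximizes $\int\varphi\D\xi$ over $\J$ if
\begin{itemize}
\item[a)] $\|P_n\|^2=o(\eta_n)$, or
\item[b)] $C$ is rich.
\end{itemize}
\end{lemma}

\begin{proof}
Since $U_n\to1$ uniformly, $\xi$ is optimal for constant intensity, so $\xi\in\J$.

The measures $\nu_n=U_n^{-1}\xi_n$ also tend to $\xi$, and $\nu_n$ maximizes $\det\N(\nu)$ subject to $\int U_n\D\nu=1$. As $\log s-s$ is largest at $s=1$, it maximizes
\[
L_n(\nu)=\log\det\N(\nu)-p\int U_n\D\nu
\]
over all finite measures on $\X$. Write $pP_n=\bs g^\top\bs A_n\bs g$ with symmetric $\bs A_n$. Put $\bs B_n=\I_p+\bs A_n+\kappa_n\bs J$, with $\kappa_n\to0$ to be chosen. From $p=\|\bs g\|^2+k(1-\|\x\|^2)$ we obtain
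\begin{align*}
L_n(\nu)={}&\bigl[\log\det\N(\nu)-\tr(\bs B_n\N(\nu))\bigr]\\
&-(k-\kappa_n)\int(1-\|\x\|^2)\D\nu+p\eta_n\int\varphi_n\D\nu .
\end{align*}
Let $n$ be large. The bracket is at most $m_n=-\log\det\bs B_n-p$, with equality if $\N(\nu)=\bs B_n^{-1}$. Thus $L_n(\nu_n)\le m_n+p\eta_n\int\varphi_n\D\nu_n$.

Given $\zeta\in\J$, it suffices to find measures $\zeta_n\to\zeta$ on $C$ whose bracket is $m_n-o(\eta_n)$. Indeed, $L_n(\zeta_n)\le L_n(\nu_n)$ then gives $\int\varphi\D\zeta\le\int\varphi\D\xi$.

In a) take $\kappa_n=0$ and $\zeta_n=\zeta$. The bracket falls short of $m_n$ by $\tr\bs A_n-\log\det(\I_p+\bs A_n)=O(\|P_n\|^2)$.

In b) note that $\tr(\bs J(\I_p+\bs A+\kappa\bs J)^{-1})$ vanishes at $\bs A=\bs0$, $\kappa=0$, with $\kappa$-derivative $-\tr\bs J^2\ne0$. By the implicit function theorem we can choose $\kappa_n\to0$ with $\bs B_n^{-1}\in\mathscr V$. By Lemma~\ref{L:cone} we have $\bs B_n^{-1}=(1-s_n)\I_p+s_n\N(\mu_n)$, where $0<s_n\to0$ and the $\mu_n$ are measures on $C$ of bounded mass. Take $\zeta_n=(1-s_n)\zeta+s_n\mu_n$.
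\end{proof}

If all $\xi_n$ lie on two contours of a fixed $\vv$, then so does $\xi$, since the two levels converge along a subsequence.

\section{One model for all dimensions}

Let $\lambda_0=1/u_0$ be the logit or the probit intensity. The function $u_0$ is smooth and even, and $u_0$ and $u_0''$ are strictly increasing on $[0,\infty)$. With $z_n=2^{-n^2}$ and $\gamma>0$ define
\[
s(z)=\frac{|z|^3-(|z|-1)_+^3}{6},\qquad r(z)=\sum_{n=1}^\infty2^{-n}z_n^2\,s(z/z_n),\qquad\lambda_\gamma=\frac1{u_0+\gamma r}.
\]
We have $s''(z)=\min(|z|,1)$ and $r(0)=r'(0)=0$. The function $r''$ is continuous, even, non-decreasing on $[0,\infty)$, and takes values in $[0,1]$. Therefore $\lambda_\gamma$ satisfies (A1), (A2$'$), (A3$'$) and (A5) with $c_\lambda=0$. Since $0\le r(z)\le z^2/2$, the ratio $\lambda_\gamma/\lambda_0$ tends to $1$ uniformly on $\R$ as $\gamma\to0$.

Up to a constant factor, $\lambda_\gamma$ is the intensity of a binary response model. Indeed, if $c\int_\R\sqrt{\lambda_\gamma}=\pi$, then $F(z)=\sin^2\bigl(\frac c2\int_{-\infty}^z\sqrt{\lambda_\gamma}\bigr)$ is a distribution function with $F'^2/(F(1-F))=c^2\lambda_\gamma$.

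\begin{theorem}\label{T:all}
Fix $\gamma>0$. For every $k\ge2$ and every compact $\X\subset\R^k$ not contained in a hyperplane the following are equivalent.
\begin{itemize}
\item[a)] $\X$ is ellipsoidal.
\item[b)] $(\X,\lambda)$ has the two-contour property for all $\lambda$ satisfying (A1), (A2\,$'$), (A3\,$'$) and (A5).
\item[c)] $(\X,\lambda_\gamma)$ has the two-contour property.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{T:RS} shows that a) implies b), and b) contains c). Assume c), and let $\X$ be standardized. Fix $\delta\in(0,1)$ and a direction $\vv$. Consider the sequence of linear predictors
\[
z=z_n(1-t)/\delta ,
\]
so that $0\le z\le2z_n/\delta$ on $\X$. We expand $u_0(z)+\gamma r(z)$ uniformly on $\X$ as $n\to\infty$.

First, $u_0(z)=u_0(0)+u_0''(0)z^2/2+O(z_n^3)$. Since $0\le s(z)\le|z|^3/6$, the terms of $r$ with index $m<n$ sum to $O(z_n^3/z_{n-1})=O(4^{-n}z_n^2)$. For $m\ge n$ we use the identity
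\[
6z_m^2\,s(z/z_m)=3z^2-3zz_m+z_m^2-z_m^2(1-z/z_m)_+^3\qquad(z\ge0).
\]
The polynomial parts contribute a quadratic of norm $O(z_n^2)$ to $r$. The truncated cubes with $m>n$ contribute $O(z_{n+1}^2)$. All three error terms are $o(2^{-n}z_n^2)$, so
\[
\frac{u_0(z)+\gamma r(z)}{u_0(0)}=1+P_n-\eta_n\bigl(\varphi(t)+o(1)\bigr),
\]
where
\[
\|P_n\|=O(z_n^2),\qquad\eta_n=\frac{\gamma\,2^{-n}z_n^2}{6u_0(0)},\qquad\varphi(t)=\Bigl(1-\frac{1-t}{\delta}\Bigr)_+^3 .
\]

Apply Lemma~\ref{L:limit}\,a) to a convergent subsequence of optimal two-contour designs. It shows that $h(\vv)=\max_{\J}\int\varphi(t)\D\xi$ is attained on two contours of $\vv$. This holds for every $\vv$, so $h$ is constant by Lemma~\ref{L:const}.

If $\vv$ is a support point of some design in $\J$, then $h(\vv)>0$. Hence $h(\vv)>0$ for all $\vv$, and $C$ meets every cap $\{\vv^\top\x>1-\delta\}$. As $\delta$ is arbitrary and $C$ is closed, $C=\Sp_{k-1}$.
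\end{proof}

Adding (A4) to the conditions in b) does not change the theorem. For the logit choice $u_0=2+2\cosh z$ we use $r'^2\le2r\le z^2$ to get
\[
ru_0''-2u_0'r'\ge r'^2\cosh z-4r'\sinh z\ge-4\cosh z .
\]
Thus $u=u_0+\gamma r$ satisfies $uu''-u'^2\ge4+4(1-\gamma)\cosh z-\gamma^2z^2>0$ for $\gamma\le\frac12$, and $\lambda_\gamma$ is log-concave.

\section{Logit and probit model}

For a smooth intensity, small slopes lead to the test function $\varphi(t)=t^3$, which is not localized near $t=1$. In dimension three we make up for this with two further lemmas.

\begin{lemma}\label{L:rich}
Let $k=3$. If for every $\vv$ some design in $\J$ lies on two contours of $\vv$, then $C$ is rich.
\end{lemma}

\begin{proof}
Suppose that all designs in $\J$ are carried by $\Gamma=\{\x\in\Sp_2:P(\x)=0\}\ne\Sp_2$ for a quadratic $P$. The algebraic set $\Gamma$ has dimension at most one. If it contains a circle (of positive radius), then $P$ agrees on $\Sp_2$ with a product of two affine functions. In particular it contains at most two circles.

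Call $\vv$ \emph{exceptional} if some design in $\J$ lies on two contours of $\vv$ and has at most two support points on each. Such a design has exactly four points $\x_i$, with weights $w_i$ say, and the vectors $\sqrt{w_i}\,\bs g(\x_i)$ are orthonormal. So $w_i=\frac14$ and $\x_i^\top\x_j=-\frac13$ for $i\ne j$. By Lemma~\ref{L:two}, $\vv$ is the normalized sum of the two points on the upper contour.

The set $\{(\x_1,\x_2)\in\Gamma^2:\x_1^\top\x_2=-\frac13\}$ has dimension at most one, because its fibre over $\x_1$ is finite for all but at most two $\x_1$. The exceptional directions lie in a semi-algebraic image of this set and are therefore nowhere dense.

\emph{Case 1: $\Gamma$ contains no circle.} Let $d$ be the middle eigenvalue of the homogeneous quadratic part of $P$. Subtracting $d\|\x\|^2$ from this part leaves a product of two linear forms. Hence there is a direction $\bs n$ such that $P$ agrees with an affine function on each section of $\Sp_2$ by a contour of $\bs n$.

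Take non-exceptional directions $\vv_m\to\bs n$ and corresponding two-contour designs in $\J$, such that the designs and their levels converge. Each of the two limiting contours meets $\Gamma$ in at most two points. The limiting design needs four points, so each meets it in exactly two. These are simple zeros of $P$ on the respective circle, where $P$ is a trigonometric polynomial of degree one. Thus all nearby circles also carry exactly two zeros. So $\vv_m$ is exceptional for large $m$, a contradiction.

\emph{Case 2: $\Gamma$ contains a circle.} No isotropic design lies in a plane, so $\Gamma=\Gamma_1\cup\Gamma_2$ with
\[
\Gamma_i=\{\x\in\Sp_2:\ell_i(\x)=0\},\qquad\ell_i(\x)=\bs n_i^\top\x-a_i,\qquad\|\bs n_i\|=1,\quad a_i\ge0,
\]
and every design in $\J$ charges both sets.

Let $\vv\ne\bs n_1$ be close to $\bs n_1$, and let $\xi\in\J$ lie on two contours of $\vv$. On $\Gamma_1$ the function $t$ is close to $a_1$, whereas $t_1-t_2\ge2/\sqrt3$. So exactly one of the two contours, say $t=\tau$, meets $\Gamma_1$, and it does so in at most two points. These points carry the signed measure $\ell_2\xi$. By isotropy this measure has mass $-a_2$ and first moment $\bs n_2/3$. Therefore $\vv^\top\bs n_2/3=-a_2\tau$.

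Since $\vv$ varies in an open set, $a_2>0$. The barycentre $\bs m=-\bs n_2/(3a_2)$ of $\ell_2\xi$ satisfies $\bs n_1^\top\bs m=a_1$ and $\vv^\top\bs m=\tau$. From $t_1t_2=-\frac13$ we get $|\tau|\ge\frac13$, so $\vv^\top\bs m\ge\frac13$ for all $\vv$ near $\bs n_1$. A linear function has no positive local minimum on the sphere. Hence $a_1>\frac13$. By symmetry $a_2>\frac13$, which means $\|\bs m\|<1$.

Consequently $\bs m$ is an inner point of the chord $\{\ell_1=0,\ t=\tau\}$ of the ball, and $\ell_2\xi$ has non-zero mass at both ends. In particular neither end belongs to $\Gamma_2$. Any given $\x\in\Gamma_1$ becomes an end if we choose $\vv\perp\x-\bs m$, which is possible arbitrarily close to $\bs n_1$. Thus $\Gamma_1$ and $\Gamma_2$ are disjoint.

It follows that the contour $t=\tau$ misses $\Gamma_2$ when $\vv$ is close to $\bs n_1$. The other contour meets $\Gamma_2$ in at most two points unless $\vv=\pm\bs n_2$. So an open set of directions is exceptional, a contradiction.
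\end{proof}

\begin{lemma}\label{L:pole}
Let $k=3$, let $C$ be rich, and let $t_1>t_2$ be fixed. Suppose that for every $\vv$ the maximum of $\int t^3\D\xi$ over $\J$ is attained by a design on the contours $t=t_1$ and $t=t_2$. Then $t_1=1$.
\end{lemma}

\begin{proof}
Let $\J_{\vv}$ consist of the designs in $\J$ on these two contours. By Lemma~\ref{L:two} all of them attain the maximum, which is $h=(t_1+t_2)/3$. Comparing $\vv$ with $-\vv$ gives $h\ge0$. Assume $t_1<1$, so that $-1<t_2<0<t_1<1$.

\emph{Step 1: dual solutions.} Regard quadratics as functions on $\Sp_2$. Let $\Q(\vv)$ be the set of quadratics $Q$ with
\[
F:=Q-t^3\ge0\ \text{ on }C,\qquad\int Q\D\xi=h\ \text{ for }\xi\in\J .
\]
The last integral does not depend on $\xi\in\J$. Each such $F$ vanishes on the support of every design in $\J_{\vv}$.

The function $\N\mapsto\max\{\int t^3\D\nu:\nu\text{ on }C,\ \N(\nu)=\N\}$ is finite, concave and positively homogeneous on $\mathscr K$. By Lemma~\ref{L:cone} it has a supergradient at $\I_p$, and this defines an element of $\Q(\vv)$. For every $Q\in\Q(\vv)$ the quadratic $Q+1$ defines a functional which is non-negative on $\mathscr K$ and equals $h+1$ at the interior point $\I_p$. So the non-empty convex sets $\Q(\vv)$ are uniformly bounded. Their graph is closed.

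Let $\bs T(Q,\vv)$ be the trace-free part of the restriction to $\vv^\perp$ of the homogeneous quadratic part of $Q$, viewed as a symmetric $3\times3$ matrix. It depends only on the values of $Q$ on $\Sp_2$. We claim that $\bs T(Q,\vv)=\bs0$ for some $\vv$ and some $Q\in\Q(\vv)$.

Otherwise separation gives, for each $\vv$, a symmetric $\bs W$ with $\tr(\bs W\bs T(Q,\vv))>0$ for all $Q\in\Q(\vv)$. As the graph is compact, the same $\bs W$ works for nearby directions. A partition of unity produces a continuous choice $\bs W(\vv)$. The trace-free part of its restriction to $\vv^\perp$ never vanishes. The eigenspaces for its positive eigenvalue form a continuous field of tangent lines on $\Sp_2$, contradicting the hairy ball theorem. Fix $\vv$ as in the claim.

\emph{Step 2: if $Q\in\Q(\vv)$ and $\bs T(Q,\vv)=\bs0$, then}
\begin{equation}\label{E:F}
F=(t_1-t)(t-t_2)^2 .
\end{equation}
Using $\|\y\|^2=1-t^2$ we can write
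\[
F=Z(t)+(t-t_2)\,\bs c_1^\top\y+(t-t_1)\,\bs c_2^\top\y ,
\]
with $\bs c_1,\bs c_2\perp\vv$ and a cubic $Z$ with leading coefficient $-1$. Let $\xi\in\J_{\vv}$. Integrating $F$ over each contour gives $Z(t_j)=0$, so $Z=(\tau-t)(t-t_1)(t-t_2)$ for some $\tau$.

Put $\bs\Sigma_j=\int_{t=t_j}\y\y^\top\D\xi$. Then $\bs\Sigma_j\bs c_j=\bs0$, and $\bs\Sigma_1+\bs\Sigma_2$ is one third of the identity on $\vv^\perp$. Moreover
\[
h\ge\int(\vv_\theta^\top\x)^3\D\xi=h+3\theta^2\Bigl(\e^\top(t_1\bs\Sigma_1+t_2\bs\Sigma_2)\e-\frac h2\Bigr)+O(\theta^3),
\]
which yields $\e^\top\bs\Sigma_2\e\ge\frac16$ for every unit vector $\e\perp\vv$. Hence $\bs c_2=\bs0$, and $\bs\Sigma_2\bs c_1=\bs c_1/3$ for every $\xi\in\J_{\vv}$. So $F=(t-t_2)G$ with $G=(\tau-t)(t-t_1)+\bs c_1^\top\y$.

Given $\e$, choose $\xi_\theta\in\J_{\vv_\theta}$, and let $\xi^{\e}\in\J_{\vv}$ be a limit along a sequence $\theta\downarrow0$. By \eqref{E:flat}, applied at $\vv_\theta$,
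\[
\int|F|\D\xi_\theta=h-\int t^3\D\xi_\theta=O(\theta^2).
\]
On the lower contour of $\xi_\theta$ we have $t-t_2=-\theta\,\e^\top\y+O(\theta^2)$. Dividing by $\theta$ and passing to the limit, we see that $(\e^\top\y)\,G=0$ on the lower support of $\xi^{\e}$. Integration gives $0=\e^\top\bs\Sigma_2\bs c_1=\e^\top\bs c_1/3$.

As $\e$ is arbitrary, $\bs c_1=\bs0$. Now $G$ is constant on the lower contour, and $\e^\top\bs\Sigma_2\e>0$ forces this constant to vanish. So $\tau=t_2$, which is \eqref{E:F}.

\emph{Step 3: the contradiction.} By \eqref{E:F} we have $t\le t_1$ on $C$. On the upper support of $\xi_\theta$ the equation $t\cos\theta+\e^\top\y\sin\theta=t_1$ therefore gives $\e^\top\y\ge0$. The same holds on the upper support of $\xi^{\e}$, where $\y$ has mean zero. So this support consists of both points of the circle $\Gamma=\Sp_2\cap\{t=t_1\}$ with $\e^\top\y=0$.

Varying $\e$ shows that every point of $\Gamma$ is a support point of a design in $\J_{\vv}$. In particular $\Gamma\subseteq C$. Also every $Q\in\Q(\vv)$ is constant on $\Gamma$ and hence has $\bs T(Q,\vv)=\bs0$. By Step~2, $\Q(\vv)$ has only one element.

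Take $Q_\theta\in\Q(\vv_\theta)$. By compactness of the graph, $F_\theta=Q_\theta-(\vv_\theta^\top\x)^3$ tends to \eqref{E:F} in $C^1(\Sp_2)$. So on a fixed band $t_1-\varepsilon\le t\le t_1$ the function $F_\theta$ is strictly decreasing in $t$ along the meridians when $\theta$ is small. Since $F_\theta\ge0$ on $\Gamma$, it is positive on the rest of the band. The upper support of $\xi_\theta$ lies in the band and consists of zeros of $F_\theta$, so it lies in $\Gamma$. But its mean is $t_1\vv_\theta$ by Lemma~\ref{L:two}. This gives $t_1\cos\theta=t_1$, which is false.
\end{proof}

\begin{theorem}\label{T:logit}
Let $\lambda\in C^3(\R)$ be positive, and assume that $u=1/\lambda$ is not a polynomial of degree at most two. Suppose that
\begin{itemize}
\item[a)] $k\in\{2,3\}$, or
\item[b)] $k\ge2$ and, after a regular affine map, $\X$ lies in $\mathbb B_k$ and contains more than the fraction $k/(k+1)$ of the surface measure of $\Sp_{k-1}$.
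\end{itemize}
If $(\X,\lambda)$ has the two-contour property, then $\X$ is ellipsoidal. In particular, under a) or b), the logit model and the probit model each have the two-contour property on $\X$ if and only if $\X$ is ellipsoidal.
\end{theorem}

\begin{proof}
Let $\X$ be standardized and choose $z^*$ with $u'''(z^*)\ne0$. Consider the linear predictors $z^*+\varepsilon t$, where $\varepsilon\to0$ and $\varepsilon u'''(z^*)<0$. By Taylor's formula
\[
\frac{u(z^*+\varepsilon t)}{u(z^*)}=1+P_\varepsilon-\eta_\varepsilon\bigl(t^3+o(1)\bigr),\qquad\eta_\varepsilon=-\frac{\varepsilon^3u'''(z^*)}{6u(z^*)}>0,
\]
with quadratics $P_\varepsilon\to0$. By Lemma~\ref{L:limit}, for every $\vv$ some design in $\J$ lies on two contours of $\vv$.

Next we check that $C$ is rich. For $k=3$ this is Lemma~\ref{L:rich}. For $k=2$, a quadratic which does not vanish identically on the circle has at most four zeros there. For all but finitely many $\vv$ these lie on different contours, whereas an isotropic design needs three points.

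In b), a uniformly rotated inscribed regular simplex has all its vertices in $\X$ with positive probability, by the union bound. Equal weights on these vertices are isotropic, so the position in b) is already standardized. The vertices of these simplices fill a set of positive surface measure, so $C$ is rich.

Now Lemmas~\ref{L:limit}\,b) and~\ref{L:const} show that $h(\vv)=\max_{\J}\int t^3\D\xi$ is attained on two contours and is constant. By Lemma~\ref{L:two},
\[
h=\frac1k\Bigl(t_1-\frac1{kt_1}\Bigr).
\]
This is strictly increasing in $t_1>0$. So the levels $t_1,t_2$ of these maximizers do not depend on $\vv$. If $t_1=1$, then every $\vv$ belongs to $C$ and we are done.

For $k=3$ we have $t_1=1$ by Lemma~\ref{L:pole}. In b), taking for $\vv$ a vertex of a regular simplex in $C$ gives $h\ge\frac1k(1-\frac1k)$, so again $t_1=1$. Finally let $k=2$ and $t_1<1$. By Lemma~\ref{L:two} both points of the circle with $\vv^\top\x=t_1$ belong to $C$. These points cover the circle as $\vv$ varies.

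The last assertion follows together with Theorem~\ref{T:RS}.
\end{proof}

By b), cutting off a small cap from the ball destroys the two-contour property in every dimension, however small the cap is. Some assumption on $u$ is needed here. A small cap misses all vertices of a regular simplex with vertex $\vv$, or all vertices of its negative. So for constant $\lambda$ the truncated ball keeps the property.

On every compact region some $D$-optimal design has at most $p(p+1)/2$ support points (Silvey, 1980), so more contours are never needed. For constant intensity, Gruber (1988) showed that most convex bodies have exactly this number of contact points. The last theorem is a counterpart for the number of contours.

\begin{theorem}\label{T:many}
Consider the logit or probit model with $k\ge3$, and fix $\bs\beta$ with $\bs b\ne\bs0$. For every $m\ge2$ and $\varepsilon>0$ there is a convex body $\X$ with smooth radial function $\rho$ and $\|\rho-1\|_{C^m(\Sp_{k-1})}<\varepsilon$ on which the locally $D$-optimal design is unique and has $d=(k+1)(k+2)/2$ support points, no two on the same contour.
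\end{theorem}

\begin{proof}
We suppress $\bs\beta$ and take $\vv=\bs b/\|\bs b\|$. For positive definite $\M$ put
\[
V_{\M}(\x)=\bs f(\x)^\top\M^{-1}\bs f(\x)-p\,u(\beta_0+\bs b^\top\x).
\]
By the equivalence theorem, $\xi$ is optimal on $\X$ if and only if $V_{\M(\xi)}\le0$ on $\X$. In that case all optimal designs have this information matrix and are carried by the zeros of $V_{\M(\xi)}$.

Let $\M^*$ be the optimal matrix on the ball. By rotational invariance,
\[
V^*(\x):=V_{\M^*}(\x)=c\,(\|\x\|^2-1)+W(t),
\]
where $c>0$, $W\le0$ on $[-1,1]$, and $W(t)+p\,u(\beta_0+\|\bs b\|t)$ is a polynomial of degree at most two. At a zero of $V^*$ on the sphere the radial derivative is $2c+tW'(t)\ge2c>0$.

\emph{Step 1: the points.} By Carath\'eodory's theorem for cones, $\M^*=\sum_{i\le n}w_i\M(\x_i^0)$ with $w_i>0$, zeros $\x_i^0\in\Sp_{k-1}$ of $V^*$, and linearly independent matrices $\M(\x_i^0)$. As $\M^*$ is regular, $V^*$ vanishes on an orbit with $|t|<1$. This orbit is infinite because $k\ge3$. Choose further points $\x_{n+1}^0,\ldots,\x_d^0$ on it, so that all $d$ points are distinct.

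Near this orbit the hypersurface $V^*=0$ has the form $\|\y\|^2=R(t)$. No non-zero quadratic vanishes on an open piece of it. Indeed, on each contour in some interval such a quadratic would equal $\alpha(\|\y\|^2-R(t))$, with a constant $\alpha\ne0$. Then $R$, and hence $u$, would be a polynomial on an interval, which is false for both models.

Put $\x_i=\x_i^0$ for $i\le n$. By the last paragraph we can successively choose zeros $\x_i$ of $V^*$ arbitrarily near $\x_i^0$, for $i>n$, such that $\M(\x_1),\ldots,\M(\x_d)$ are linearly independent. Put $w_i=0$ for $i>n$.

\emph{Step 2: the weights.} With $\M=\sum_jw_j\M(\x_j)$, this configuration solves
\begin{equation}\label{E:weights}
\tr\bigl(\M^{-1}\M(\x_i)\bigr)=p,\qquad i=1,\ldots,d .
\end{equation}
The Jacobian with respect to the weights is $-\bs G$, where $G_{ij}=\tr(\M^{-1}\M(\x_i)\M^{-1}\M(\x_j))$. This Gram matrix is positive definite. So \eqref{E:weights} locally determines real weights as smooth functions of the points.

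For $i>n$ we have $w_i=0$, so a radial motion of $\x_i$ affects only the $i$th equation, and it does so with non-zero derivative. Such motions therefore realize $\bs G\dot{\bs w}=(\bs 0^\top,\bs a^\top)^\top$ for any $\bs a\in\R^{d-n}$. The lower right block of $\bs G^{-1}$ is invertible, so we can achieve $\dot w_i=1$ for all $i>n$.

Hence an arbitrarily small motion makes all weights positive. A further one puts the points on distinct contours. Multiplying \eqref{E:weights} by $w_i$ and summing gives $\sum w_i=1$. We thus obtain a sequence of designs with $\x_i\to\x_i^0$ and $\M\to\M^*$. Each has $d$ points on distinct contours, linearly independent $\M(\x_i)$, and $V_{\M}(\x_i)=0$.

\emph{Step 3: the region.} In fixed disjoint neighbourhoods of the $\x_i^0$, and for $\M$ near $\M^*$, the set $V_{\M}=0$ is a radial graph over small caps. Its radial function $\rho_{\M}$ depends smoothly on $\M$, and $V_{\M}<0$ on its inner side. For $\rho^*=\rho_{\M^*}$ we have $\rho^*\ge1$ and $\rho^*(\x_i^0)=1$.

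Choose a smooth $\rho_0\le1$ on the sphere which equals $1$ exactly at the $\x_i^0$ and is as close to $1$ in $C^m$ as we wish. Let $\chi_i$ be smooth cut-off functions, supported in the caps and equal to $1$ near $\x_i^0$. Let $\bs R_i\to\I_k$ be rotations taking $\x_i/\|\x_i\|$ to $\x_i^0$. Define $\X$ by the radial function
\[
\rho=\rho_0+\sum_{i=1}^d\chi_i\,\bigl[\rho_{\M}-(\rho^*-\rho_0)\circ\bs R_i-\rho_0\bigr].
\]
Along the sequence, $\rho\to\rho_0$ in $C^m$. So eventually $\|\rho-1\|_{C^m}<\varepsilon$, and $\X$ is convex because it is $C^2$-close to the ball.

Where $\chi_i=1$ we have $\rho\le\rho_{\M}$, with equality only in the direction of $\x_i$. On the body with radial function $\rho_0$ we have $V^*<0$ except at the $\x_i^0$. By compactness, eventually $V_{\M}\le0$ on $\X$, with equality exactly at $\x_1,\ldots,\x_d$. So our design is optimal, and linear independence makes it unique.
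\end{proof}

For example, with three factors an arbitrarily small smooth deformation of the ball raises the required number of contours from two to ten.

Far from the ball the loss of efficiency can be substantial. Take the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,1)$ and the predictor $\beta_0+\beta_1x_1$. A design on the contours $x_1=\tau_1$ and $x_1=\tau_2>\tau_1$ does not get worse if its mass is moved to the four end points of the two segments, keeping both means. The segments have lengths at most $2\tau_1$ and $2(1-\tau_2)$, so any three end points span an area of at most $\frac14$. For constant intensity $1$ the Cauchy--Binet formula gives
\[
\det\M\le\frac14\sum_{i<j<l}w_iw_jw_l\le\frac1{64},
\]
compared with $\frac1{27}$ for equal weights on the vertices. Hence in the logit and probit models, as $\beta_1\to0$ with $\beta_0$ fixed, the best two-contour design has $D$-efficiency at most $(27/64)^{1/3}+o(1)=\frac34+o(1)$.

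\section{Summary and Discussion}

As a statement about its whole class of models and all parameter values, the two-orbit theorem of Radloff and Schwabe (2018b) cannot be extended to any compact region that is not ellipsoidal. One fixed model of the class shows this in all dimensions $k\ge2$. With two or three factors the logit model suffices, and so does the probit model. With three or more factors the required number of contours in these two models can jump from two to its maximum under arbitrarily small smooth deformations of the ball.

We have not proved the characterization for the logit or probit model alone on arbitrary regions with $k\ge4$. Lemmas~\ref{L:rich} and~\ref{L:pole} are specific to dimension three. In particular, the trace-free quadratic forms on the tangent spaces of $\Sp_{k-1}$ form a bundle of rank $k(k-1)/2-1$. For $k\ge4$ this exceeds the dimension of the sphere, so topology no longer forces a section to vanish.

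The theorems concern exact optimality. On regions close to an ellipsoid, two-contour designs remain nearly optimal at a given parameter by continuity. A sharp relation between their worst-case loss of efficiency and the distance of the region from the ellipsoids remains to be found.

\end{document}
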